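\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newcommand{\xhdr}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\IG}{\mathrm{InfoGap}}
\newcommand{\REMD}{\mathrm{REMD}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cupset}{\mathsf{Cup}}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diam}{diam}

\title{How Large Must a Certificate of Informativeness Be?\\ Duality and Sharp Rates Beyond Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
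\maketitle

\begin{abstract}
The informativeness gap is the largest payoff advantage of one possibly miscalibrated predictor over another in a normalized decision problem. For binary outcomes, Feng, Qian and Tang compute it in two ways: by a cheapest flow between predictions, and by a best decision problem with two actions. We determine what becomes of both descriptions in general.

We first prove the flow duality for arbitrary predictors on every standard Borel outcome space. We then find how large the objects on the two sides of the duality must be. Suppose there are $K$ outcomes, miscalibration is at most $\sigma$, and the prediction distributions satisfy a Frostman condition of dimension $K-2+\gamma$, where $\gamma\in[0,1]$. For $K\ge3$, the worst-case error from using only $m$ actions has exact order
\[
m^{-2/(K-1)}+\sigma\,m^{-2\gamma/(K\gamma+K-2)} .
\]
This order is attained even when one predictor is weakly better in every $m$-action problem. For $K\ge2$, the worst-case error from using only flows of mass $M\ge2$ has exact order $\sigma^{1+\gamma}M^{-\gamma}$. The case $\sigma=0$ of the first rate tells how fast Blackwell's comparison by $m$-decision problems approaches the full Blackwell comparison.
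\end{abstract}

\section{Introduction}

A forecast is often shared by many users, each of whom takes it at face value in a different decision problem. To compare two forecasters $\mu$ and $\nu$ in this situation, Feng, Qian and Tang \cite{FQT} defined the informativeness gap $\IG[\mu,\nu]$. It is the most that a user with normalized payoffs can gain by following $\mu$ instead of $\nu$. Neither forecaster has to be calibrated.

Their main theorem \cite[Theorem 4.1]{FQT} concerns a binary outcome and has two parts. The gap equals the minimum cost of a flow between predictions. It also equals a maximum over thresholds, each threshold being a decision problem with two actions. Thus a flow certifies that the gap is small, and a two-action problem certifies that it is large.

Many forecasts are distributions over several labels, over real numbers, or over trajectories. It is classical that two actions are then not enough \cite{B53,BR}, as the following familiar type of example shows.

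\begin{example}
Three outcomes are equally likely. Predictor $\mu$ rules out a random outcome that does not occur and is uniform on the other two. Predictor $\nu$ reveals the outcome half of the time and is uniform otherwise. Both are calibrated.

The value function of a two-action problem is an affine function plus $|\ell|$, where $\ell$ is affine. If $\ell$ takes values $a,b,c$ at the outcomes, the advantage of $\mu$ is
\[
\tfrac16\big(|a+b|+|b+c|+|a+c|-|a|-|b|-|c|-|a+b+c|\big),
\]
which is at most zero by Hlawka's inequality. But a user who must name an outcome that will not occur succeeds with probability $1$ under $\mu$ and $5/6$ under $\nu$.
\end{example}

Here one more action reveals the advantage. This leads to the questions we study.
\begin{quote}
\emph{Do flows characterize the gap on every outcome space? How many actions, and how much flow, are needed to certify the gap to a given accuracy?}
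\end{quote}

\subsection{Main Results}

\xhdr{Duality on every outcome space}
Theorem~\ref{thm:dual} shows that the gap equals the infimal cost of a flow whenever the outcome space is standard Borel. It assumes no calibration, densities or dominating measure. It also shows that an optimal decision problem exists, and that it suffices to use couplings of the two prediction distributions after a common reservoir of mass is added to both.

\xhdr{The number of actions}
Our main quantitative result replaces the threshold formula. Let $\IG_m$ be the gap over problems with at most $m$ actions. The class $\cC(\gamma,\sigma)$ consists of pairs of predictors whose miscalibration is at most $\sigma$ and which put mass $O(\varrho^{K-2+\gamma})$ on balls of radius $\varrho$ (Definition~\ref{def:class}).

\xhdr{Theorem~\ref{thm:actions} (informal)}
\emph{For $K\ge3$ outcomes,
\[
\sup_{\cC(\gamma,\sigma)}\big(\IG-\IG_m\big)=\Theta\Big(m^{-2/(K-1)}+\sigma\,m^{-2\gamma/(K\gamma+K-2)}\Big).
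\]
The lower bound holds for pairs with $\IG_m=0$.}

\medskip
The lower bound does not follow from the usual lower bounds for polyhedral approximation. Payoff differences are linear in the value function, so one must defeat every \emph{positive combination} of $m$-action problems. For instance, a convex quadratic is hard to approximate with few affine pieces, but it is a mixture of two-action value functions. We use a local test that a problem can pass only if some action is optimal inside a small cup and not on its wall. By convexity, one action can serve only one cup.

\xhdr{The mass of the flow}
Let $\REMD_M$ be the infimal cost over flows of mass at most $M$.

\xhdr{Theorem~\ref{thm:mass} (informal)}
\emph{For $K\ge2$ outcomes and $M\ge2$,
\[
\sup_{\cC(\gamma,\sigma)}\big(\REMD_M-\IG\big)=\Theta\big(\sigma^{1+\gamma}M^{-\gamma}\big).
\]
The lower bound holds for pairs with $\IG=0$.}

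\medskip
For $K\ge3$, the worst-case sizes needed for a small additive error $\varepsilon$ are therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Predictors & Actions & Flow mass\\\hline
calibrated & $\Theta(\varepsilon^{-(K-1)/2})$ & $1$ suffices\\
miscalibrated, bounded density & $\Theta(\varepsilon^{-(K-1)})$ & $\Theta(\varepsilon^{-1})$\\
miscalibrated, dimension $K-2+\gamma$, $\gamma>0$ & $\Theta(\varepsilon^{-K/2-(K-2)/(2\gamma)})$ & $\Theta(\varepsilon^{-1/\gamma})$\\
miscalibrated, dimension $K-2$ & unbounded & unbounded
\end{tabular}
\end{center}
The rates are for fixed $K$ and $\gamma$. We do not determine how the constants depend on them.

\subsection{Related Work}

\xhdr{Comparing predictors}
The closest work is \cite{FQT}, from which we take the gap and the form of the flow program. Their gap contains U-calibration \cite{KLST} and calibration decision loss \cite{HW} as special cases. The calibrated case belongs to the theory of Blackwell \cite{B53} and Le Cam \cite{LC}. With finitely many outcomes, its transport formula is an instance of the barycentric duality of Gozlan, Roberto, Samson and Tetali \cite{GRST}. Without calibration, Morris and Shin \cite{MS} characterize when a misperceived experiment beats no information in every decision problem. Threshold criteria for scalar point forecasts appear in \cite{EGJK}.

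\xhdr{Problems with few actions}
Comparison by $m$-decision problems is due to Blackwell \cite{B53}; see also \cite{T,BR}. The upper bound $m^{-2/(K-1)}$ for calibrated predictors follows from classical polytope approximation \cite{D,BI}. We know of no earlier matching lower bound for this comparison, and of no earlier rate for miscalibrated predictors.

\xhdr{Multiclass proper losses and techniques}
Rivkin, Okoroafor and Kim \cite{ROK} show that omniprediction for all proper losses is impossible when $K\ge3$. They also cover smoothed best-response slopes by passing to concave functions of $K-2$ variables. Section~\ref{sec:upper} uses a dimension reduction of the same kind, and its action count has the same form as their logarithmic covering number. Such slicing is also used to study singularities of convex functions \cite{Z}. Taking almost sure limits of convex combinations is a standard way to obtain dual optimizers in transport \cite{BS}. The volume estimate in Lemma~\ref{lem:count} is a version of Alexandrov's sliding-plane argument.

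\section{Preliminaries}\label{sec:prelim}

\subsection{Predictors and Decision Problems}

Let $\cY$ be a standard Borel space and $\cP$ the space of probability measures on it. A \emph{predictor} $\mu$ is the joint law of a prediction $p\in\cP$ and an outcome $y\in\cY$. We write $f_\mu$ for the law of $p$ and $\kappa_\mu(p)$ for the conditional law of $y$. Put $\mu^\circ(\mathrm dp,\mathrm dy)=f_\mu(\mathrm dp)\,p(\mathrm dy)$. Then $\mu$ is \emph{calibrated} when $\mu=\mu^\circ$. For a pair $\mu,\nu$, set
\[
\rho=\tfrac12(f_\mu+f_\nu),\qquad \Lambda=(\mu-\mu^\circ)-(\nu-\nu^\circ).
\]
For a function $S(p,y)$ and $q\in\cP$, we write $S(p,q)=\int S(p,y)\,q(\mathrm dy)$.

A decision problem $(\cA,u)$ is \emph{normalized} if $|u(a,y)-u(a,y')|\le1$ for all $a,y,y'$. A \emph{best response} is a map $\alpha:\cP\to\cA$ with two properties. Its score $S(p,y)=u(\alpha(p),y)$ is bounded and Borel, and $\alpha(p)$ maximizes $u(\cdot,p)$ for all $p$ in a Borel set of full $\rho$-measure.

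\begin{definition}[Informativeness gap, after \cite{FQT}]
$\IG[\mu,\nu]$ is the supremum of the \emph{advantage} $\int S\dd(\mu-\nu)$ over normalized problems and their best responses. $\IG_m[\mu,\nu]$ is the same supremum with $|\cA|\le m$.
\end{definition}
Ties are thus broken in the same way for both predictors. Both quantities are nonnegative.

\subsection{Finitely Many Outcomes}

When $|\cY|=K=d+1$, we identify the outcomes with $0,e_1,\dots,e_d\in\R^d$ and $\cP$ with their convex hull $\Delta$. An action is an affine function $\ell$ on $\R^d$. A normalized action has $\nabla\ell\in[-1,1]^d$, and every action with $\nabla\ell\in[-\frac12,\frac12]^d$ is normalized. After closing the set of actions used, we may assume that a best response $\ell_p$ is optimal at every $p\in\Delta$. Its payoff is
\begin{equation}\label{eq:payoff}
\int S\dd\mu=\int\big[\ell_p(p)+\nabla\ell_p\cdot(\kappa_\mu(p)-p)\big]\dd f_\mu .
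\end{equation}

\begin{definition}\label{def:class}
Fix a constant $A$, sufficiently large in terms of $d$. For $\gamma\in(0,1]$, a distribution $f$ on $\Delta$ is \emph{$\gamma$-regular} if $f(B(p,\varrho))\le A\varrho^{d-1+\gamma}$ for every closed Euclidean ball. Every distribution is called $0$-regular. For $\sigma\in[0,1]$, the class $\cC(\gamma,\sigma)$ consists of the pairs of predictors with the same outcome marginal, with $\gamma$-regular prediction distributions, and with $\|\kappa(p)-p\|_\infty\le\sigma$ almost surely under each predictor.
\end{definition}

Thus $\gamma=1$ is a bounded-density condition, $\sigma=0$ is calibration, and $\sigma=1$ allows any miscalibration. Our examples for $\gamma=0$ also satisfy the ball condition with exponent $d-1$. Constants in $\lesssim$ and $\asymp$ depend only on $d,\gamma,A$.

We use three elementary lemmas, proved in Appendix~\ref{apx}.

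\begin{lemma}[\cite{D,BI}]\label{lem:dudley}
Let $\delta\in(0,1]$. Every compact family of affine functions on $\R^k$ with slopes in $[-1,1]^k$ has $O_k(\delta^{-k/2})$ members whose maximum is within $\delta$ of the maximum of the family on $[0,1]^k$.
\end{lemma}

\begin{lemma}\label{lem:osc}
Let $W:\R^d\to\R$ be convex with subgradients in $[-1,1]^d$, and let $w>0$. There is a Borel function $\Omega_w(p)\ge\diam\partial W(B(p,w))$ such that $\int\Omega_w\dd f\lesssim w^\gamma$ for every $\gamma$-regular $f$.
\end{lemma}

Put $b=1/(4d)$ and $Q=[b,2b]^d$, a cube in the interior of $\Delta$. For an integer $L\ge1$, let $z_k=b+(k-\frac12)b/L$. For $0<w\le b/(2L)$, let $f_{L,w}$ be uniform on the union of the \emph{slabs}
\[
[b,2b]^{d-1}\times[z_k-w,z_k+w],\qquad k=1,\dots,L .
\]

\begin{lemma}\label{lem:slab}
For $\gamma\in[0,1]$, every ball satisfies $f_{L,w}(B(p,\varrho))\le C_d\big(1+(Lw^\gamma)^{-1}\big)\varrho^{d-1+\gamma}$.
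\end{lemma}

\section{The Informativeness of Predictors over Arbitrary Outcomes}

\begin{definition}[Flows]
A \emph{flow} is a finite nonnegative measure $\pi$ on $\cP\times\cP$ whose marginals satisfy $\pi_1-\pi_2=f_\mu-f_\nu$. Its \emph{residual} is the signed measure $R_\pi$ on $\cP\times\cY$ given by
\[
\int g\dd R_\pi=\int\big[g(p,p)-g(p,q)\big]\,\pi(\mathrm dp,\mathrm dq)+\int g\dd\Lambda .
\]
Its cost is $\cost(\pi)=\frac12|R_\pi|(\cP\times\cY)$. We write $\REMD[\mu,\nu]$ for the infimal cost over all flows, and $\REMD_M[\mu,\nu]$ for the infimal cost over flows of mass at most $M$. For $s\ge0$, let $v_s$ be the infimal cost over flows with marginals $f_\mu+s\rho$ and $f_\nu+s\rho$.
\end{definition}

\begin{theorem}\label{thm:dual}
For any two predictors on a standard Borel outcome space,
\[
\IG[\mu,\nu]=\REMD[\mu,\nu]=\lim_{s\to\infty}v_s ,
\]
and the supremum defining $\IG[\mu,\nu]$ is attained. If both predictors are calibrated, the common value is $v_0$.
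\end{theorem}

For binary outcomes, the cost and the conservation constraint are those of $\REMD^{\mathrm{MisC}}$ in \cite{FQT}, with one difference. Their definition asks $\pi$ to be a probability measure, while their proof uses multipliers of unrestricted mass. The latter reading is necessary: by Theorem~\ref{thm:mass}, the identity fails under any fixed bound on the mass, already for $K=2$.

\subsection{Proof of Theorem~\ref{thm:dual}}

The proof has three steps.
\begin{itemize}
\item Lemma~\ref{lem:weak} gives weak duality.
\item Lemma~\ref{lem:penalty} identifies $v_s$ with the advantage of a user who may respond suboptimally but pays for the regret.
\item Lemma~\ref{lem:limit} extracts an exact best response as the price of regret grows.
\end{itemize}
All definitions are invariant under Borel isomorphism. We may therefore take $\cY$ compact metric, so that $\cP$ is compact metric in the weak topology.

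A \emph{relaxed score} is a pair of bounded Borel functions $(S,U)$ such that each $S(p,\cdot)$ has oscillation at most $1$ and $S(p,q)\le U(q)$ for all $p,q$. Its \emph{regret} is $r(q)=U(q)-S(q,q)\ge0$.

\begin{lemma}\label{lem:weak}
Let $\pi$ be a flow.
\begin{enumerate}
\item[(a)] Every relaxed score satisfies $\cost(\pi)\ge\int S\dd(\mu-\nu)-\int r\dd\pi_2$.
\item[(b)] $\cost(\pi)\ge\IG[\mu,\nu]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The positive and negative parts of $R_\pi$ have the same marginal on $\cP$. Disintegrating them shows that, if each $S(p,\cdot)$ has oscillation at most $1$, then
\begin{equation}\label{eq:tv}
\int_{G\times\cY}S\dd R_\pi\le\tfrac12|R_\pi|(G\times\cY)\qquad\text{for every Borel }G\subseteq\cP.
\end{equation}
Flow conservation gives $\int S\dd R_\pi=\int S\dd(\mu-\nu)+\int[S(q,q)-S(p,q)]\dd\pi$. The last integrand is at least $-r(q)$, which proves (a).

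For (b), let $S$ be the score of a response that is optimal on $G$, where $\rho(G)=1$. Put $U(q)=\sup_{p\in G}S(p,q)$. Its strict superlevel sets are analytic, so it is universally measurable. Since $U(p)=S(p,p)$ on $G$,
\[
\int S\dd(\mu-\nu)=\int[U(p)-U(q)]\dd\pi+\int S\dd\Lambda .
\]
For $p\in G$ we have $U(p)-U(q)\le S(p,p)-S(p,q)$. By \eqref{eq:tv}, these $p$ contribute at most $\frac12|R_\pi|(G\times\cY)$ to the right side.

Over $G^c$ the measure $\Lambda$ vanishes, and $R_\pi=\pi_1(\mathrm dp)(p-\bar q_p)(\mathrm dy)$, where $\bar q_p=\int q\,\pi(\mathrm dq\mid p)$. For every $p'\in G$,
\[
S(p',p)\le S(p',\bar q_p)+\tfrac12|p-\bar q_p|(\cY)\le\int U(q)\,\pi(\mathrm dq\mid p)+\tfrac12|p-\bar q_p|(\cY).
\]
Take the supremum over $p'$ and integrate. The points $p\notin G$ contribute at most $\frac12|R_\pi|(G^c\times\cY)$.
\end{proof}

\begin{lemma}\label{lem:penalty}
For every $s\ge0$,
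\begin{equation}\label{eq:penalty}
v_s=\sup\Big\{\int S\dd(\mu-\nu)-\int r\dd(f_\nu+s\rho)\Big\},
\end{equation}
where the supremum is over continuous relaxed scores with $|S|\le2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:weak}(a) gives ``$\ge$''. For the converse, $\cost(\pi)$ is the supremum of $\int g\dd R_\pi$ over continuous $g$ with $|g|\le\frac12$. The function $c_g(p,q)=g(p,p)-g(p,q)$ is continuous, and the flows with the prescribed marginals form a compact convex set. Sion's minimax theorem, followed by Kantorovich duality for continuous costs on compact spaces, gives
\[
v_s=\sup_{g,\varphi,U}\Big\{\int\varphi\dd(f_\mu+s\rho)-\int U\dd(f_\nu+s\rho)+\int g\dd\Lambda\Big\}.
\]
Here $\varphi,U$ are continuous and satisfy $\varphi(p)-U(q)\le c_g(p,q)$.

Replace $U$ by $\max_p[\varphi(p)-c_g(p,\cdot)]$, which has oscillation at most $1$. Shift both potentials so that $0\le U\le1$. Then replace $\varphi$ by $\min_q[U(q)+c_g(\cdot,q)]$, which lies in $[-1,1]$. These steps preserve feasibility and do not lower the objective.

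Now set $S(p,y)=\varphi(p)+g(p,y)-g(p,p)$. Then $(S,U)$ is a continuous relaxed score with $|S|\le2$ and $r=U-\varphi$. Since $\Lambda$ annihilates functions of $p$ alone,
\[
\int g\dd\Lambda=\int S\dd(\mu-\nu)-\int\varphi\dd(f_\mu-f_\nu).
\]
Substituting this gives the objective in \eqref{eq:penalty}.
\end{proof}

By \eqref{eq:penalty}, $v_s$ decreases to a limit $v\ge0$.

\begin{lemma}\label{lem:limit}
Some normalized problem has a best response with advantage at least $v$.
\end{lemma}
\begin{proof}
Choose relaxed scores $(S_k,U_k)$ with $|S_k|\le2$ and
\[
\int S_k\dd(\mu-\nu)-2^k\int r_k\dd\rho\ge v-1/k .
\]
Then $\int r_k\dd\rho\le5\cdot2^{-k}$, so $r_k\to0$ $\rho$-almost everywhere.

The sequence $S_k$ is bounded in $L^2(\mu+\nu+\mu^\circ+\nu^\circ)$. By weak compactness, Mazur's lemma and passage to a subsequence, there are finite convex combinations $\tilde S_k$ of $S_k,S_{k+1},\dots$ that converge almost everywhere for this measure. The corresponding combinations $\tilde r_k$ of the regrets still tend to zero $\rho$-almost everywhere. Moreover,
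\[
\tilde S_k(p,q)\le\tilde S_k(q,q)+\tilde r_k(q)\qquad\text{for \emph{all} }p,q .
\]

Define $S=\liminf_k\tilde S_k$ at every point. It is bounded and Borel, and each $S(p,\cdot)$ has oscillation at most $1$. Let $G$ be the Borel set of $q$ such that $\tilde r_k(q)\to0$ and $\tilde S_k(q,\cdot)$ converges $q$-almost everywhere. Convergence under $\mu^\circ+\nu^\circ$ gives $\rho(G)=1$. For $q\in G$ and any $p$, Fatou's lemma and bounded convergence give
\[
S(p,q)\le\liminf_k\tilde S_k(p,q)\le S(q,q).
\]
So the identity map is a best response in the problem $(\cP,S)$. Its advantage is $\lim_k\int\tilde S_k\dd(\mu-\nu)\ge v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
The lemmas give $\IG\le\REMD\le v\le\IG$, together with attainment.

Suppose both predictors are calibrated. For a continuous relaxed score, let $W(q)=\max_pS(p,q)$. At $s=0$, the objective in \eqref{eq:penalty} is
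\[
\int S(p,p)\dd f_\mu-\int U\dd f_\nu\le\int W\dd(f_\mu-f_\nu).
\]
The right side is the advantage of a Borel best response in $(\cP,S)$, which exists by compactness and continuity. Hence $v_0\le\IG$.
\end{proof}

\section{The Number of Actions Needed to Witness the Gap}

\begin{theorem}\label{thm:actions}
Let $K=d+1\ge3$, $\gamma\in[0,1]$ and $\zeta=2\gamma/(K\gamma+K-2)$. For all $m\ge1$ and $\sigma\in[0,1]$:
\begin{enumerate}
\item[(i)] every pair in $\cC(\gamma,\sigma)$ satisfies $\IG-\IG_m\lesssim m^{-2/d}+\sigma m^{-\zeta}$;
\item[(ii)] some pair in $\cC(\gamma,\sigma)$ satisfies $\IG_m=0$ and $\IG\gtrsim m^{-2/d}+\sigma m^{-\zeta}$.
\end{enumerate}
\end{theorem}

In particular, for three outcomes and every $m$, a predictor can be weakly worse in all $m$-action problems and yet better by an absolute constant in some normalized problem. For $\gamma>0$ we will use the identity
\begin{equation}\label{eq:zeta}
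1/\zeta=1+\tfrac{d-1}{2}\,(1+1/\gamma).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:actions}(i)}\label{sec:upper}

By \eqref{eq:payoff}, we must approximate both the value function and the slopes of the best responses.

Fix a normalized problem and a best response $\ell_p$. The function $U(p)=\ell_p(p)$ has oscillation at most $1$, so we may assume $0\le U\le1$. Enlarge the action set to
\[
\cA=\{\ell\text{ normalized}:-1\le\ell\le U\text{ on }\Delta\}.
\]
This set is compact and convex, and it contains each $\ell_p$. Every coordinate slope takes all values in $[-1,1]$ on it. For $p\in\R^d$ define
\[
W(p)=\max_{\ell\in\cA}\ell(p),\qquad V_{i,t}(p)=\max\{\ell(p):\ell\in\cA,\ \partial_i\ell=t\}.
\]
Then $W=U$ on $\Delta$, and $V_{i,t}(p)$ is concave in $t$. Also, $V_{i,t}(p)-tp_i$ is a maximum of affine functions of the other $d-1$ coordinates.

Let $\delta,a,w\in(0,1]$, with $1/a$ an integer. We build a finite set $E\subseteq\cA$ using Lemma~\ref{lem:dudley}. First take actions that approximate $W$ within $\delta$ on $\Delta$. Then, for each $i$ and each grid point $t\in a\mathbb Z\cap[-1,1]$, add actions with $\partial_i\ell=t$ that approximate $V_{i,t}$ within $aw/2$ on $\Delta$. Thus
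\[
|E|\lesssim\delta^{-d/2}+a^{-1}(aw)^{-(d-1)/2}.
\]

\begin{lemma}\label{lem:slope}
If $\ell'_p$ is optimal in $E$ at $p\in\Delta$, then $\|\nabla\ell'_p-\nabla\ell_p\|_\infty\le2a+\Omega_w(p)$.
\end{lemma}
\begin{proof}
Fix $i$ and write $V_t=V_{i,t}(p)$. Define $V'_t$ in the same way from the convex hull of $E$. It is concave on $[-1,1]$ and maximized at $t'=\partial_i\ell'_p$. At grid points, $V_t-aw/2\le V'_t\le V_t$.

Let $t^\pm$ be the $i$th slope of an action that is optimal in $\cA$ at $p\pm we_i$. Then $t^\pm$ maximizes $V_t\pm tw$. If $t'>t^++2a$, there are grid points with $t^+\le t<t+a\le t'$. Concavity gives
\[
V_t-aw/2\le V'_t\le V'_{t+a}\le V_{t+a}\le V_t-aw,
\]
a contradiction. So $t'\le t^++2a$, and symmetrically $t'\ge t^--2a$. Finally, $t^\pm$ and $\partial_i\ell_p$ are $i$th coordinates of subgradients of $W$ on $B(p,w)$. They therefore differ by at most $\Omega_w(p)$.
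\end{proof}

By \eqref{eq:payoff} and Lemmas~\ref{lem:slope} and~\ref{lem:osc}, passing to $E$ changes the payoff of each predictor by $O(\delta+\sigma(a+w^\gamma))$. For $\gamma>0$ take $w=a^{1/\gamma}$, so that $|E|\lesssim\delta^{-d/2}+a^{-1/\zeta}$ by \eqref{eq:zeta}. For $\gamma=0$ take $a=w=1$. For large $m$ we can thus arrange $|E|\le m$ with $\delta\asymp m^{-2/d}$ and $a\asymp m^{-\zeta}$. For bounded $m$ the claim follows from $\IG\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:actions}(ii)}

The proof has four steps.
\begin{itemize}
\item Lemma~\ref{lem:test} builds a local linear test for convex functions.
\item Lemma~\ref{lem:count} shows that few actions cannot do well on many copies of the test.
\item Lemma~\ref{lem:witness} gives a normalized problem that does well on all copies.
\item The last step realizes the average test score as a payoff difference.
\end{itemize}

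\xhdr{A local test}
Use coordinates $(x,z)\in\R^{d-1}\times\R$ and put $T=5d$. Let
\[
\cupset=\{|x|=3,\ -3\le z\le1\}\cup\{|x|\le3,\ z=-3\}.
\]
This is a compact connected set. Fix a smooth $\tau:\R^{d-1}\to[-2,2]$ with $\tau=-2$ on $|x|\le1$ and $\tau=2$ on $|x|\ge2$. The origin lies above the graph of $\tau$, and $\cupset$ lies below it. For convex $V:\R^d\to\R$ define
\[
\gap(V)=\min_{\xi\in\partial V(0)}\xi_d-\max_{\xi\in\partial V(\cupset)}\xi_d,\qquad
J(V)=\sum_{i=1}^d\big[V(Te_i)+V(-Te_i)-2V(0)\big].
\]

\begin{lemma}\label{lem:test}
For each $\eta>0$ there is $\psi\in C_c^\infty((-5,5)^d)$ with $\int\psi=0$ and $\int_{z>\tau(x)}\psi=1$, such that every convex $V$ satisfies
\[
F(V):=\int\psi\,\partial_zV\le\gap(V)+\eta J(V).
\]
\end{lemma}
\begin{proof}
Let $O_1$ and $O_0$ be the open $\frac12$-neighborhoods of the origin and of $\cupset$. They are connected, and their closures lie above and below the graph of $\tau$, respectively. Choose smooth probability densities $\chi_j$ that are positive exactly on $O_j$. Put
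\[
\psi_k=\chi_1-\chi_0+k\,\partial_z(\chi_0+\chi_1),\qquad P(V)=\int V\,\partial_{zz}(\chi_0+\chi_1).
\]
Each $\psi_k$ has the two required integrals. The number $P(V)$ is the integral of $\chi_0+\chi_1$ against the nonnegative measure $\partial_{zz}V$, so $P(V)\ge0$.

If no $\psi_k$ works, there are convex functions $V_k$ with
\begin{equation}\label{eq:contra}
\int(\chi_1-\chi_0)\,\partial_zV_k-kP(V_k)>\gap(V_k)+\eta J(V_k).
\end{equation}
All terms are positively homogeneous and unchanged by adding an affine function. So assume $V_k\ge V_k(0)=0$. The convex hull of the points $\pm Te_i$ contains $[-5,5]^d$, so $V_k\le J(V_k)$ on this cube. In particular \eqref{eq:contra} forces $J(V_k)>0$, and we scale to $J(V_k)=1$.

Along a subsequence, $V_k$ converges locally uniformly on $(-5,5)^d$ to a convex function $V$. The subgradients are locally uniformly bounded, and their limit points are subgradients of $V$. By \eqref{eq:contra}, $kP(V_k)$ is bounded, so $P(V)=0$. Hence $\partial_{zz}V=0$ on $O_0\cup O_1$.

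A positive semidefinite matrix with a zero diagonal entry has a zero row. Applying this to the Hessians of mollifications of $V$ shows that $\partial_zV$ equals a constant $t_j$ on $O_j$. Every subgradient of $V$ on $O_j$ therefore has last coordinate $t_j$. It follows that both $\gap(V_k)$ and $\int(\chi_1-\chi_0)\partial_zV_k$ tend to $t_1-t_0$. This contradicts \eqref{eq:contra}.
\end{proof}

\xhdr{Many copies of the test}
Let $H\ge L\ge1$ be integers, and put
\[
h=\frac{b}{2TH},\qquad w=\frac{bL}{4TH^2},\qquad N=LH^{d-1}.
\]
Then $Tw\le b/(4L)$. Divide $[b,2b]^{d-1}$ into $H^{d-1}$ equal cubes. This cuts the slabs of $f_{L,Tw}$ into $N$ \emph{cells}, with centers $c_1,\dots,c_N$. In cell $j$ we use local coordinates $p=c_j+(hx,wz)$, where $(x,z)\in[-T,T]^d$. For convex $W:\R^d\to\R$ set
\[
V_j(x,z)=\frac Lw\,W\big(c_j+(hx,wz)\big),\qquad \bar F(W)=\frac1N\sum_{j=1}^NF(V_j),\qquad D(W)=\diam\partial W(Q).
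\]
In every cell, the slopes of $V_j$ are those of $W$ multiplied by $\mathrm{diag}(2H,\dots,2H,L)$. This matrix has determinant $2^{d-1}N$.

\begin{lemma}\label{lem:count}
If $W$ is a maximum of $m$ affine functions, then
\[
\bar F(W)\le C_d\big(\eta+(m/N)^{1-1/d}\big)D(W).
\]
\end{lemma}
\begin{proof}
We prove three estimates.

\emph{First, $\sum_jJ(V_j)\le2dTN\,D(W)$.} The $i$th term of $J(V_j)$ is at most $T$ times the increase of the $i$th slope across the cell, along the line through its center. Slopes are monotone along lines. For $i<d$, the increases along a row of cells therefore sum to at most $2H\,D(W)$, and there are $N/H$ rows. For $i=d$, they sum to at most $L\,D(W)$, and there are $N/L$ columns.

\emph{Second, at most $m$ cells have $\gap(V_j)>0$.} Suppose one affine piece is active at two centers $c_j\ne c_{j'}$, with $c_{j'}$ no higher than $c_j$. By convexity it is active on the segment between them. In the coordinates of cell $j$, this segment starts at the origin, stays in $z\le0$, and leaves the cell. It therefore meets $\cupset$, which gives $\gap(V_j)\le0$. So distinct cells with positive gap have distinct pieces active at their centers.

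\emph{Third, $\sum_j\gap(V_j)_+^d\le C_dN\,D(W)^d$.} Suppose $g=\gap(V_j)>0$. Subtract from $V_j$ a supporting function at the origin, and call the result $V$. Then $V\ge V(0)=0$, and all subgradients on $\cupset$ have last coordinate at most $-g$.

Consider the cylinder $Z=\{|x|\le3,\ -4\le z\le\frac12\}$. The supporting planes at the points $(x,1)$ with $|x|=3$ show that $V\ge g/2$ on its side. Those at the points $(x,-3)$ with $|x|\le3$ show that $V\ge g$ on its bottom. On its top, $V\ge0$. Consequently, whenever
\[
g/20\le t\le g/10\qquad\text{and}\qquad|\xi'|<g/120,
\]
the convex function $V(x,z)+tz-\xi'\cdot x$ is positive on $\partial Z$ and zero at the origin. It attains its minimum over $\R^d$, and does so only in the interior of $Z$.

Undoing the scaling gives a set of slopes $\xi$, of volume at least $c_dg^d/N$, for which $W(p)-\xi\cdot p$ has all its minimizers in the interior of cell $j$. These sets are disjoint for different $j$. They lie in $\partial W(Q)$, whose volume is at most $D(W)^d$. This proves the third estimate.

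By the last two estimates and H\"older's inequality, $\sum_j\gap(V_j)_+\le C_dm^{1-1/d}N^{1/d}D(W)$. Now apply Lemma~\ref{lem:test} in each cell and use the first estimate.
\end{proof}

\begin{lemma}\label{lem:witness}
There is a convex function $W^*$, equal on $\Delta$ to the value function of a normalized problem, with $\bar F(W^*)=c_0$. The constant $c_0\in(0,1]$ depends only on $d$.
\end{lemma}
\begin{proof}
Write $p=(p',p_d)$. On the horizontal cube with center $c'$, put $o(p')=w\,\tau((p'-c')/h)$. Outside these cubes put $o=2w$. Then $o$ is smooth, with $|o|\le2w$, $|\nabla o|\le C_d$ and $\|\nabla^2o\|\le C_dw/h^2\le C'_dL$. For $k=1,\dots,L$ define
\[
\tau_{2k-1}=z_k+o,\qquad \tau_{2k}=z_k+\frac b{2L}-o .
\]
Since $b/(2L)\ge2Tw\ge20w$, these functions increase with the index. Hence
\[
W^*(p):=c_0\Big[C_1|p'|^2+\frac1L\sum_{i=1}^{2L}(p_d-\tau_i(p'))_+\Big]
=c_0\max_{0\le n\le2L}\Big[C_1|p'|^2+\frac1L\sum_{i\le n}(p_d-\tau_i(p'))\Big].
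\]
Each partial sum $\sum_{i\le n}\tau_i$ is a constant, or a constant plus $o$. For large $C_1=C_1(d)$, every function in the maximum is therefore convex. For small $c_0=c_0(d)$, all subgradients of $W^*$ on $\Delta$ lie in $[-\frac12,\frac12]^d$. The supporting functions at points of $\Delta$ then form the required problem.

In a cell of slab $k$, only the graph of $\tau_{2k-1}$ meets the local cube $(-5,5)^d$. There $\partial_zV_j=c_0(2k-2+\mathbf 1\{z>\tau(x)\})$ almost everywhere, so $F(V_j)=c_0$.
\end{proof}

\xhdr{The predictors}
Let $f=f_{L,Tw}$, and let $\nu'$ be calibrated with prediction distribution $f$. Put $\theta=b/(1+\|\psi\|_\infty+\|\partial_z\psi\|_\infty)$. We define $\mu'$ in one of two ways, using local coordinates in each cell.
\begin{enumerate}
\item[(a)] It has prediction distribution $f$, and $\kappa(p)=p+\sigma\theta\psi(x,z)e_d$, which lies in $\Delta$.
\item[(b)] It is calibrated, and its prediction distribution has density $1-\theta\,\partial_z\psi(x,z)$ relative to $f$.
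\end{enumerate}
The distributions are absolutely continuous, so a best response for value function $W$ has slope $\nabla W$ almost surely. By \eqref{eq:payoff}, with an integration by parts in case (b), the advantage of $\mu'$ over $\nu'$ is $\lambda\bar F(W)$, where
\[
\lambda=\frac{\theta}{(2T)^d}\cdot\frac\sigma L\quad\text{in case (a)},\qquad
\lambda=\frac{\theta}{(2T)^d}\cdot\frac wL\quad\text{in case (b)}.
\]
Since $\bar F$ vanishes on affine functions, the two outcome marginals agree.

To make $\IG_m$ exactly zero, we give $\nu$ a little extra information. Let $\omega_1$ be calibrated and uniform on $\Delta$. Let $\omega_0$ be calibrated and uniform on the copy of $\Delta$ shrunk by half about its centroid. Put $\Gamma(W)=\int W\dd(f_{\omega_1}-f_{\omega_0})$. We claim that every convex $W$ satisfies
\begin{equation}\label{eq:global}
\Gamma(W)\ge c_dD(W).
\end{equation}
Both sides ignore affine terms, so assume that $W\ge0$ and that $W$ vanishes at the centroid. Convexity then gives $\Gamma(W)\ge\frac12\avg_\Delta W$. A convex function is at most its average over a centered ball, so $W\le C_d\avg_\Delta W$ on a fixed neighborhood of $Q$. This bounds the subgradients on $Q$ and proves \eqref{eq:global}.

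With $\epsilon=c_0\lambda/2\le1$, set
\[
\mu=\frac{\mu'+\epsilon\omega_0}{1+\epsilon},\qquad\nu=\frac{\nu'+\epsilon\omega_1}{1+\epsilon}.
\]
The advantage of $\mu$ over $\nu$ is
\[
\frac{\lambda}{1+\epsilon}\Big(\bar F(W)-\frac{c_0}2\Gamma(W)\Big).
\]
The constants in Lemmas~\ref{lem:count} and~\ref{lem:witness} and in \eqref{eq:global} do not depend on $\eta$. Since $d\ge2$, we can fix $\eta$ small and $C_2$ large, in terms of $d$ alone, so that this advantage is nonpositive for all $m$-action problems whenever $N\ge C_2m$. Then $\IG_m=0$, and $\theta$ depends only on $d$. On the other hand $\Gamma(W^*)\le1$, so Lemma~\ref{lem:witness} gives $\IG\ge c_0\lambda/4$.

It remains to choose $L$ and $H$ with $N\ge C_2m$.
\begin{itemize}
\item In case (b), take $H=L\asymp m^{1/d}$. Then $w\asymp1/L$, the densities are bounded in terms of $d$, and $\lambda\asymp m^{-2/d}$.
\item In case (a) with $\gamma>0$, take $H=\lfloor L^{(1+1/\gamma)/2}\rfloor$. Then $Lw^\gamma\ge c_d$, and $N\asymp L^{1/\zeta}$ by \eqref{eq:zeta}. Taking $L\asymp m^\zeta$ gives $\lambda\asymp\sigma m^{-\zeta}$.
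\item In case (a) with $\gamma=0$, take $L=1$ and $H$ large. Then $\lambda\asymp\sigma$.
\end{itemize}
Lemma~\ref{lem:slab} gives regularity in case (a). Mixing with $\omega_0$ and $\omega_1$ preserves regularity, the bound on miscalibration, and equality of the outcome marginals. Both pairs therefore lie in $\cC(\gamma,\sigma)$, and the one with the larger $\lambda$ proves (ii). \qed

\section{The Mass Needed for a Near-Optimal Flow}

\begin{theorem}\label{thm:mass}
Let $K\ge2$ and $\gamma\in[0,1]$. For all $M\ge2$ and $\sigma\in[0,1]$:
\begin{enumerate}
\item[(i)] every pair in $\cC(\gamma,\sigma)$ satisfies $\REMD_M-\IG\le v_{M-1}-\IG\lesssim\sigma^{1+\gamma}M^{-\gamma}$;
\item[(ii)] some pair in $\cC(\gamma,\sigma)$ satisfies $\IG=0$ and $\REMD_M\gtrsim\sigma^{1+\gamma}M^{-\gamma}$.
\end{enumerate}
\end{theorem}

The couplings with a reservoir in Theorem~\ref{thm:dual} thus have the optimal worst-case rate among all flows of the same mass.

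\begin{proof}
The case $\sigma=0$ follows from Theorem~\ref{thm:dual}, so let $\sigma>0$.

(i) The flows defining $v_s$ have mass $1+s$, which gives the first inequality. Apply Lemma~\ref{lem:penalty} with $s=M-1$. Given a continuous relaxed score, let $\ell_p$ be the action $S(p,\cdot)$ and let $W=\max_p\ell_p$ on $\R^d$. We may take $U=W$ on $\Delta$, since this only lowers the regret. Let $\ell^*_p$ be a Borel best response among these actions. For every unit vector $e$ and every $w>0$,
\[
W(p)-r(p)+w\,\nabla\ell_p\cdot e\le W(p+we)\le W(p)+w\big(\nabla\ell_p^*\cdot e+\Omega_w(p)\big).
\]
Hence $|\nabla\ell_p-\nabla\ell^*_p|\le\Omega_w(p)+r(p)/w$. Comparing the two responses in \eqref{eq:payoff}, we see that the objective in \eqref{eq:penalty} is at most
\[
\IG-\int r\dd f_\mu+2\sqrt d\,\sigma\int\Big(\Omega_w+\frac rw\Big)\dd\rho-s\int r\dd\rho .
\]
Choose $w=2\sqrt d\,\sigma/s$. The terms in $r$ then have a nonpositive sum, and Lemma~\ref{lem:osc} gives (i).

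(ii) Put $w=\sigma b/(4M)$ and $L=\lfloor(2M/\sigma)^\gamma\rfloor$. Then $w\le b/(2L)$ and $Lw^\gamma\ge b/4$, so $f_{L,w}$ is $\gamma$-regular by Lemma~\ref{lem:slab}. Give both predictors this prediction distribution. Let $\nu$ be calibrated, and on slab $k$ set
\[
\kappa_\mu(p)=p-\sigma b\,\mathrm{sgn}(p_d-z_k)\,e_d .
\]
The pair lies in $\cC(\gamma,\sigma)$. The last slope of any best response is nondecreasing in $p_d$, so \eqref{eq:payoff} gives $\IG[\mu,\nu]=0$.

Now consider the normalized actions $\ell_n(p)=L^{-1}\sum_{k\le n}(p_d-z_k)$ for $0\le n\le L$, and let $U=\max_n\ell_n$. Play $\ell_k$ on the lower half of slab $k$, play $\ell_{k-1}$ on its upper half, and play optimally elsewhere. This relaxed score has regret at most $w/L$ everywhere, and $\int S\dd(\mu-\nu)=\sigma b/(2L)$. By Lemma~\ref{lem:weak}(a), every flow of mass at most $M$ costs at least
\[
\frac{\sigma b}{2L}-\frac{Mw}L=\frac{\sigma b}{4L}\ge\frac b8\,\sigma^{1+\gamma}M^{-\gamma}.\qedhere
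\]
\end{proof}

\appendix
\section{Proofs Omitted from Section~\ref{sec:prelim}}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:dudley}]
Let $\ell_x$ be optimal at $x\in[0,1]^k$. The points $x+\nabla\ell_x$ lie in $[-1,2]^k$, so $O_k(\delta^{-k/2})$ of them form a $\sqrt\delta$-net of the rest. If $x'+\nabla\ell_{x'}$ is the net point for $x$, then
\[
\ell_x(x)-\ell_{x'}(x)\le(\nabla\ell_x-\nabla\ell_{x'})\cdot(x-x')\le\tfrac14\big|x-x'+\nabla\ell_x-\nabla\ell_{x'}\big|^2\le\delta .
\]
The first inequality uses $\ell_{x'}(x')\ge\ell_x(x')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
If $\gamma=0$ or $w>1$, take $\Omega_w=2\sqrt d$. Otherwise let $I(x)=\avg_{B(x,6w)}W-W(x)\ge0$.

Subtract a supporting function at $x$. The result is nonnegative, and averaging over balls of radius $3w$ shows that it is at most $2^dI(x)$ on $B(x,3w)$. Its subgradients on $B(x,2w)$ therefore have norm at most $2^dI(x)/w$. Since $B(p,w)\subseteq B(x,2w)$ for $x\in B(p,w)$, we may take
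\[
\Omega_w(p)=2^{d+1}w^{-1}\avg_{B(p,w)}I .
\]
Fubini's theorem and regularity give $\int\Omega_w\dd f\lesssim w^{\gamma-2}\int_{B(0,2)}I$.

Assume $W(0)=0$, and fix a smooth compactly supported $\chi\ge0$ equal to $1$ on $B(0,2)$. By symmetry of the averaging kernel and Taylor's theorem,
\[
\int_{B(0,2)}I\le\int\chi I=\int W(x)\big(\avg_{B(x,6w)}\chi-\chi(x)\big)\dd x\lesssim w^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
We may assume $\varrho\le1$. The measure is a product, and the first $d-1$ coordinates contribute $O_d(\varrho^{d-1})$. If $\varrho\ge1/L$, an interval of length $2\varrho$ in the last coordinate meets $O_d(\varrho L)$ slabs, so its mass is $O_d(\varrho)\le O_d(\varrho^\gamma)$. If $\varrho<1/L$, it meets $O_d(1)$ slabs. Each contributes at most $L^{-1}\min\{1,\varrho/w\}\le L^{-1}(\varrho/w)^\gamma$.
\end{proof}

\end{document}
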